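# Time–Memory Tradeoffs in Deadbeat Consensus Prediction for High-order Linear Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an unknown network of $n$ integrators of order $s$ can compute the consensus trajectory from a Hankel matrix of its own outputs, at the price of storing about $2sn$ numbers. This paper asks how many exact real registers $w$ are needed when the agent knows $n$ and the protocol parameters and reads $T$ noise-free samples, each only once. A predictor with $T\le 3sn$ and $w=\max\{2n-2,\,n+s-1\}$ is constructed. It succeeds on every network with a spanning tree, for almost every initial state. Two different tradeoffs are then established for horizons $T\ge T_0:=s(n+\lceil (n-1)/s\rceil)$. Every continuously differentiable predictor of the whole consensus vector satisfies $w+T\ge 2sn$, and this bound is attained within $O(\sqrt s\,n+s)$ registers. For rational predictors of a single consensus value, the optimal memory is $\Theta(sn^2/(T-sn))$ when $T=O(sn)$. The lower bounds hold even on a known directed path whose weights and initial state lie in an arbitrarily small known open set.

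## 1. Introduction

Linear consensus protocols for multi-agent systems (MASs) generally reach agreement only in the limit. An agent can nevertheless compute that limit after finitely many steps, because its own output obeys a linear recurrence. Sundaram and Hadjicostis (2007) used this observation for first-order MASs. Yuan et al. (2013) recovered the recurrence from the first rank loss of a local Hankel matrix, and Charalambous et al. (2015) treated delays.

For agents of order $s$, the limit is a polynomial trajectory. The minimal-time deadbeat consensus prediction (MDCP) method of Hu et al. (2023) computes it from one agent's position. When all modes are visible, the Hankel matrix of MDCP is built from $2s(n-1)+1$ numbers.

In these works, memory means the length of the stored history, so memory and waiting time are essentially one quantity. An agent could instead compress its samples as they arrive. This raises the question studied here: *how much must an agent remember, and how much memory can it save by waiting?*

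The contributions are as follows, for an agent that knows $n$ and the protocol parameters and computes with exact reals.

1. For $n>s$ and almost every initial state, $2n-2$ registers suffice, whatever the order (Theorem 1).
2. Smooth predictors of the consensus vector obey the linear law $w+T\ge 2sn$ (Theorem 2).
3. A single consensus value, such as the position at a rendezvous time, obeys a hyperbolic law. For rational predictors and $T_0\le T=O(sn)$, the optimal product $w(T-sn)$ has order $sn^2$ (Theorems 1, 3 and 4).

Corollary 1 also identifies the leading terms of both laws when $s$ is large.

The closest spectral method is that of Hayhoe et al. (2020). It recovers the observable graph eigenvalues of a network of identical agents from $2n$ samples, but assumes identity coupling and initial states that are all multiples of one known vector. The construction below combines Prony's method for a general operator (Peter and Plonka, 2013) with multisequence recurrence synthesis (Feng and Tzeng, 1991).

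Bounding real-valued information by ranks of derivatives or by transcendence degrees goes back to Abelson (1980) and Luo and Tsitsiklis (1993). Olshevsky and Tsitsiklis (2010) bounded the convergence time of smooth averaging algorithms with one register. Hu, van Melkebeek and Morgan (2024) proved width bounds for read-once branching programs, whose updates are linear in the stored state. Here the updates may be nonlinear, and correctness is required only on outputs of the MAS.

Section 2 formulates the problems and Section 3 proves the results. Section 4 evaluates the bounds on examples, and Section 5 concludes.

*Notation.* $\mathcal P_j$ is the space of polynomials in $z$ of degree less than $j$, and $(p)$ is the set of multiples of $p$. Polynomials act on sequences through the shift $(zy)(k)=y(k+1)$, and $\langle f,y\rangle:=(fy)(0)$. The space $\ker p$ of sequences annihilated by $p$ has dimension $\deg p$, and its annihilator under this pairing is $(p)$. The $i$-th unit vector is $\mathbf e_i$, and $x_+:=\max\{x,0\}$. Throughout, $n\ge2$ and $m:=n-1$.

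## 2. Preliminaries and problem formulation

Let $\mathcal L$ be the Laplacian of a weighted directed graph on $n$ agents. The closed loop considered by Hu et al. (2023) is

$$
\begin{aligned}
x^{(l)}(k+1)&=x^{(l)}(k)+\epsilon x^{(l+1)}(k),\qquad 1\le l<s,\\
x^{(s)}(k+1)&=x^{(s)}(k)+\omega\mathcal L\sum_{l=0}^{s-1}c_l\,x^{(l+1)}(k),
\end{aligned}\tag{1}
$$

where $x^{(l)}(k)\in\mathbb R^n$, $\epsilon>0$, $\omega<0$ and $c_l>0$. The full initial state is denoted by $X(0)\in\mathbb R^{sn}$.

**Assumption 1.** The graph has a directed spanning tree.

**Assumption 2.** Agent $i$ knows $n,s,\epsilon,\omega,c_0,\dots,c_{s-1}$ and the current time. Its predictor receives only the exact samples $y(k):=x_i^{(1)}(k)$.

Both assumptions are in force from now on. Put

$$
a:=(z-1)^s,\qquad b:=\omega\sum_{l=0}^{s-1}c_l\epsilon^{s-1-l}(z-1)^l,\qquad \tau:=a/b .
$$

The polynomials $a$ and $b$ are coprime, and $\deg b=s-1$. Eliminating the higher-order states from (1) gives, for $x:=x^{(1)}$,

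$$
a^jx=\mathcal L^jb^jx,\qquad j\ge0. \tag{2}
$$

Define $\mathcal E_j:=\operatorname{span}\{a^kb^{j-k}:0\le k\le j\}$. For a monic polynomial $\nu$ with roots $\lambda_1,\dots,\lambda_d$, define

$$
p_\nu:=b^d\nu(a/b)=\prod_{j=1}^d(a-\lambda_jb).
$$

This polynomial is monic of degree $sd$ and is coprime to $b$.

By Assumption 1, the monic polynomial $\mu$ of least degree with $\mathbf e_i^{\mathsf T}\mu(\mathcal L)=0$ has the form $\mu(\tau)=\tau\nu(\tau)$, with $\nu(0)\ne0$ and $\deg\nu\le m$. Equation (2) gives $ap_\nu y=0$. Since $p_\nu(1)\ne0$, there is a unique decomposition

$$
y=\pi+\eta,\qquad a\pi=0,\qquad p_\nu\eta=0. \tag{3}
$$

The sequence $\pi$ is a polynomial in $k$ of degree less than $s$. It is the same for all agents, because (2) places the polynomial part of $x$ in the kernel of $\mathcal L$. The individual disagreement $\eta$ tends to zero when the roots of $p_\nu$ lie in the open unit disc. No proof below uses this stability condition.

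**Definition 1** *(Consensus vector and consensus value).* The consensus vector has components $\epsilon^{-l}(z-1)^l\pi$, $0\le l<s$. Predicting it means computing $\pi(0),\dots,\pi(s-1)$. A consensus value is a number $\xi(\pi)$, where $\xi$ is a prescribed nonzero linear functional on $\ker a$.

**Definition 2** *(Instance).* An instance is a pair $(\nu,y)$ with $\nu$ real and monic of degree $m$, $\nu(0)\neq0$ and $y\in\ker(ap_\nu)$. Its coordinates are the $m$ free coefficients of $\nu$ and the first $sn$ samples of $y$.

**Definition 3** *(Predictor).* A predictor with $w$ registers and horizon $T$ is a recursion

$$
R_{k+1}=F_k(R_k,y(k))\in\mathbb R^w,\qquad 0\le k<T,
$$

with fixed $R_0$ and output $G(R_T)$. It is *smooth* if the maps $F_k$ and $G$ are $C^1$ on open domains. It is *rational* if, in addition, their components are ratios of polynomials whose denominators do not vanish on those domains. It is *locally exact* if it is defined and returns the required output on some nonempty open set of instances.

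**Remark 1.** Some regularity is necessary, since interleaving digits packs many reals into one. Lower bounds for rational predictors also cover algorithms that use arithmetic, comparisons and discrete control and are correct on a set of instances of positive measure. Such an algorithm has countably many finite computation paths. The instances solved along one path form a semialgebraic set, and one of these sets must have an interior point. Along that path the algorithm is a rational predictor.

**Problem 1.** Estimate the least number $w_{\rm vec}(T)$ of registers of a locally exact rational predictor of the consensus vector with horizon $T$.

**Problem 2.** Estimate the corresponding number $w_\xi(T)$ for one consensus value.

## 3. Main technical results

Four lemmas are needed.

**Lemma 1.** *The polynomials $z^la^jb^{N-1-j}$, with $0\le l<s$ and $0\le j<N$, form a basis of $\mathcal P_{sN}$. In particular, $1,z,\dots,z^{s-1}$ are linearly independent over $\mathbb R(\tau)$.*

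*Proof.* There are $sN$ of them, and all have degree less than $sN$. Suppose $\sum_j g_ja^jb^{N-1-j}=0$ with $g_j\in\mathcal P_s$. Reduction modulo $a$ gives $g_0=0$. Divide by $a$ and repeat. The last claim follows by clearing denominators. ∎

**Lemma 2.** *(a) For every network, the linear map $X(0)\mapsto y$ is onto $\ker(ap_\nu)$.*

*(b) If $i$ is the last agent of a directed path, every nonempty open set of weights and initial states produces a set of instances with nonempty interior.*

*Proof.* (a) Let $d=\deg\nu$ and suppose $y=0$. By (2), the sequence $\mathbf e_i^{\mathsf T}\mathcal L^jx$ is annihilated by the coprime polynomials $b^j$ and $ap_\nu$, so it vanishes. Hence $\mathbf e_i^{\mathsf T}\mathcal L^jx^{(l)}(0)=0$ for $0\le j\le d$ and $1\le l\le s$. These $s(d+1)$ conditions are independent. The rank of the map is therefore at least $s(d+1)=\dim\ker(ap_\nu)$.

(b) The Laplacian is lower bidiagonal, and the first nonzero entry of $\mathbf e_n^{\mathsf T}\mathcal L^j$ is in position $n-j$ for $j<n$. Thus $\deg\nu=m$, and the roots of $\nu$ are the edge weights. By (a), the map from weights and initial states to instances is a local diffeomorphism wherever the weights are distinct. ∎

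All lower bounds below therefore hold on a known directed path. If the gains stabilize some path, they also hold when only stabilizing weights are allowed, since those form an open set.

**Lemma 3.** *Suppose that an output $\Phi(y(0),\dots,y(T-1))$ of a smooth predictor equals $\xi(\pi)$ on an open set of instances. At an instance in this set, put*

$$
C:=\sum_{k<T}\frac{\partial\Phi}{\partial y(k)}\,z^k .
$$

*(a) One has $\langle C,\cdot\rangle=\xi$ on $\ker a$, and $C=p_\nu q$ with $0\ne q\in\mathcal P_{T-sm}$.*

*(b) One has $\langle qf,\eta\rangle=0$ for every $f\in\mathcal E_m$.*

*(c) For $t\le T$, the remainder $C\bmod z^t$ lies in a space $U_t\subset\mathcal P_t$ of dimension at most $w$. This space depends only on $y(0),\dots,y(t-1)$ and is common to all outputs of the predictor.*

*Proof.* (a) Keep $\nu$ fixed and differentiate $\Phi=\xi(\pi)$ along $\ker a$ and along $\ker p_\nu$. The functional $\langle C,\cdot\rangle$ equals $\xi$ on the first space and vanishes on the second. Hence $C$ is a nonzero multiple of $p_\nu$.

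(b) Vary $\nu$, keeping $\pi$ and the first $sm$ samples of $\eta$ fixed. Differentiating $p_\nu\eta=0$ gives $p_\nu\dot\eta=-\dot p_\nu\eta$. The output is constant, so

$$
0=\langle p_\nu q,\dot\eta\rangle=-\langle q\dot p_\nu,\eta\rangle .
$$

The possible derivatives $\dot p_\nu$, together with $p_\nu$, span $\mathcal E_m$.

(c) Let $U_t$ be the span of the gradients of the $w$ components of $R_t$ with respect to the first $t$ samples, and apply the chain rule. ∎

**Lemma 4.** *Let $S$ be a finite-dimensional space of real polynomials. Suppose that reduction modulo $a$ maps $S\cap(p_\nu)$ onto $\mathbb R[z]/(a)$ for all $\nu$ in a nonempty open set of monic polynomials of degree $m$. Then $\dim S\ge sn$.*

*Proof.* Extend scalars to $\mathbb C$. The $s$ coefficients of the remainder modulo $a-\lambda b$ are linear functionals on $S$ that depend polynomially on $\lambda$. Let $N_\lambda$ be their span. Let $\rho_j$ be the largest value of $\dim(N_{\lambda_1}+\dots+N_{\lambda_j})$, with $\rho_0=0$. This value is attained on a nonempty Zariski-open set.

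Adding a subspace to a larger space increases the dimension by no more than adding it to a smaller one. Evaluating at a generic tuple therefore gives

$$
\rho_{j+1}-\rho_j\le\rho_j-\rho_{j-1}.
$$

The root tuples of the admissible polynomials $\nu$ are Zariski dense in $\mathbb C^m$. Choose one with distinct entries at which $\rho_m$ is attained. The factors $a-\lambda_jb$ are pairwise coprime, so the common kernel of the $N_{\lambda_j}$ is $S\cap(p_\nu)$. By hypothesis, $N_0$ has rank $s$ on this kernel. Thus $\rho_n-\rho_m\ge s$. Each of the first $n$ increments is then at least $s$, and $\dim S\ge\rho_n\ge sn$. ∎

**Theorem 1.** *Let $r,\kappa$ be positive integers with $r\le s$ and $r\kappa\ge m$. Put $N=m+\kappa$ and $T_1=sN+r$. For every network and almost every $X(0)$, the following hold.*

*(a) Any prescribed consensus value can be predicted with horizon $T_1$ and $rN+n$ registers.*

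*(b) For every $T\ge T_1$, the consensus vector can be predicted with horizon $T$ and*

$$
\max\{rN+(T_1+sn-T)_+,\ m+s\}
$$

*registers.*

*The predictors do not depend on the network, and on a dense open set of instances they are given by rational predictors. In particular, $r=1$ and $\kappa=m$ give the consensus vector with $T=3sn-2s+1$ and $w=\max\{2n-2,\,n+s-1\}$.*

*Proof.*

Step 1: *Compress the samples.* The agent accumulates the $rN$ numbers

$$
h_{l,j}:=\langle z^la^{j+1}b^{N-1-j},y\rangle,\qquad 0\le l<r,\quad 0\le j<N. \tag{4}
$$

Each is a linear combination of the first $T_1$ samples with known coefficients, so each needs one register.

Step 2: *Identify an annihilator.* For $g(\tau)=\sum_{k=0}^mg_k\tau^k$, consider the equations

$$
\sum_{k=0}^m g_kh_{l,j+k}=0,\qquad 0\le l<r,\quad 0\le j<\kappa,\quad l\kappa+j<m. \tag{5}
$$

We claim that, for almost every $X(0)$, their solutions are exactly the multiples of $\nu$ of degree at most $m$. Let $d=\deg\nu$. The claim is trivial if $d=0$, so assume $d\ge1$.

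The formula $\phi(f)=\langle af,y\rangle$ defines a linear functional on $\mathcal A:=\mathbb R[z]/(p_\nu)$. By Lemma 2(a), every functional on $\mathcal A$ arises from some $X(0)$. In $\mathcal A$, the element $b$ is invertible and $\nu(\tau)=0$. Equations (5) read

$$
\phi\big(z^lb^{N-1}\tau^jg(\tau)\big)=0 .
$$

Multiples of $\nu$ satisfy them, so the system has rank at most $d$. It remains to find one $\phi$ for which the rank is $d$.

Lemma 1 gives

$$
\mathcal A=\bigoplus_{l<s}z^lb^{N-1}\,\mathbb R[\tau]/(\nu).
$$

Let $\psi(g)$ be the coefficient of $\tau^{d-1}$ in $g\bmod\nu$, and define $\phi(z^lb^{N-1}g(\tau)):=\psi(\tau^{l\kappa}g)$. For this functional, (5) says that $\psi(\tau^kg)=0$ for all $k<m$. If $g\bmod\nu$ were nonzero of degree $e$, the equation with $k=d-1-e$ would fail. Some $d\times d$ minor of (5) is therefore a nonzero polynomial in $X(0)$, which proves the claim.

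Since $\nu(0)\ne0$, there is a solution with $g_0=1$. For any such solution, the polynomial

$$
f:=\sum_{k=0}^mg_ka^kb^{m-k}
$$

is a multiple of $p_\nu$ and is congruent to $b^m$ modulo $a$. By (3),

$$
fy=b^m\pi. \tag{6}
$$

When $d=m$, the solution is unique and is given by Cramer's rule. This is the source of the rational formulas.

Step 3: *Recover the consensus.* The known operator $b^m$ is invertible on $\ker a$. Hence there is a known $\theta\in\mathcal P_s$ with $\xi(\pi)=\langle\theta,b^m\pi\rangle$ for all $\pi\in\ker a$. By (6),

$$
\xi(\pi)=\sum_{k=0}^mg_k\,\langle\theta a^kb^{m-k},y\rangle. \tag{7}
$$

The $n$ pairings in (7) use only the first $sn\le T_1$ samples and can be accumulated alongside (4). This proves (a).

For (b), equation (6) determines $\pi$ from the $s$ sums

$$
(fy)(T-sn+l),\qquad 0\le l<s, \tag{8}
$$

which use only the last $sn$ samples. Of these, $(T_1+sn-T)_+$ are among the first $T_1$ samples, and the agent buffers them. After $T_1$ samples it solves (5), folds the buffer into the sums (8), and discards both the buffer and (4). From then on it keeps only $g_1,\dots,g_m$ and the $s$ running sums. ∎

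**Theorem 2.** *Every locally exact smooth predictor of the consensus vector satisfies*

$$
w+T\ge2sn .
$$

*If all the updates $F_k$ are linear, then $w\ge sn$ for every horizon.*

*Proof.* Let $t=\min\{T,sn\}$. Fix the first $sn$ samples of an instance in the open set of exactness, and let $\nu$ vary in a small open set. The space $U_t$ of Lemma 3 does not change.

By Lemma 3(a), the gradient of the output $\pi(l)$ is a multiple of $p_\nu$ and is congruent to $z^l$ modulo $a$. By Lemma 3(c), it belongs to

$$
S:=U_t+z^t\mathcal P_{T-t}\subset\mathcal P_T .
$$

Lemma 4 gives $\dim S\ge sn$. Thus $T\ge sn$, so $t=sn$ and $sn\le w+T-sn$.

If the updates are linear, $U_T$ is independent of the instance, and Lemma 4 applies to $S=U_T$. ∎

The second statement shows that the nonlinear step of Theorem 1(b) cannot be postponed to the final output if the memory is to stay below $sn$.

A single consensus value supplies only one gradient per instance. The next proof obtains many independent gradients by varying the samples that have not yet been read.

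**Theorem 3.** *Let $\kappa$ be an integer with $m/s\le\kappa\le m/3$, and let $\gamma=\sqrt{\kappa/m}$. Every locally exact smooth predictor of a consensus value with $T\le s(m+\kappa)$ satisfies*

$$
w\ge(1-\gamma-\gamma^2)^2\,\frac{m^2}{\kappa}.
$$

*Proof.* Add idle steps so that $T=s(m+\kappa)$. Put

$$
\beta:=1-\gamma-\gamma^2>0,\qquad D:=\lfloor\gamma m\rfloor,\qquad t:=s(m-D).
$$

Since $D\ge\kappa\ge m/s$, we have $t\le(s-1)m$. As before, fix the first $sn$ samples, let $\nu$ vary in a small open set, and write $U=U_t$.

Step 1: *For every nonzero $q\in\mathcal P_{s\kappa}$, the space*

$$
M_q:=\{f\in\mathcal E_m:\ qf\in(p_\nu)+\mathcal P_t\}
$$

*has dimension at most $(\gamma+\gamma^2)m$.*

For $f\in M_q$, division by $p_\nu$ gives

$$
qf=p_\nu q_f+r_f,\qquad q_f\in\mathcal P_{s\kappa},\quad r_f\in\mathcal P_t .
$$

The generators of $\mathcal E_m$ have the distinct degrees $(s-1)m,\dots,sm$. Every nonzero $f$ therefore has degree at least $t$, and the linear map $f\mapsto q_f$ is injective.

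Let $\varrho$ be the dimension over $\mathbb R(\tau)$ of the span of all the $q_f$. By Lemma 1, $q_f/b^{\kappa-1}$ has $s$ coordinates with respect to $1,\dots,z^{s-1}$, each a polynomial in $\tau$ of degree less than $\kappa$. Projection onto some $\varrho$ of these coordinates is injective on the span. Hence $\dim M_q\le\varrho\kappa$.

Choose $f_1,\dots,f_\varrho\in M_q$ whose quotients are independent over $\mathbb R(\tau)$. Suppose $\sum_jg_jf_j=0$ with $g_j\in\mathcal E_D$. Then

$$
p_\nu\sum_jg_jq_{f_j}=-\sum_jg_jr_{f_j}.
$$

The right side has degree less than $sD+t=\deg p_\nu$, so both sides vanish. Since $g_j/b^D\in\mathbb R[\tau]$, every $g_j$ is zero. Thus $\mathcal E_D^{\,\varrho}$ embeds in $\mathcal E_{m+D}$, and $\varrho(D+1)\le m+D+1$. It follows that

$$
\dim M_q\le\kappa\Big(1+\frac m{D+1}\Big)\le(\gamma^2+\gamma)m .
$$

Step 2: *The space $Q_\nu:=\{q\in\mathcal P_{s\kappa}:p_\nu q\bmod z^t\in U\}$ has dimension at least $\beta m$.*

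Let $y=\pi+\eta$ be the sequence determined by $\nu$ and the fixed samples. Let

$$
Y:=\{\zeta\in\ker p_\nu:\ \zeta(0)=\dots=\zeta(t-1)=0\}.
$$

For every small $\zeta\in Y$, the instance $(\nu,y+\zeta)$ lies in the open set of exactness and has the same space $U$. By Lemma 3, some nonzero $q\in Q_\nu$ satisfies

$$
\langle qf,\eta+\zeta\rangle=0\qquad\text{for all }f\in\mathcal E_m. \tag{9}
$$

The annihilator of $Y$ is $(p_\nu)+\mathcal P_t$. For fixed $q\neq0$, the solutions $\zeta$ of (9) therefore form either the empty set or an affine subspace of $Y$ of codimension $n-\dim M_q\ge\beta m$.

Consequently, the semialgebraic set of pairs $(q,\zeta)\in(Q_\nu\setminus\{0\})\times Y$ satisfying (9) has dimension at most $\dim Q_\nu+\dim Y-\beta m$. Its projection to $Y$ contains a neighbourhood of zero. Hence $\dim Q_\nu\ge\beta m$.

Step 3: *Different spectra occupy independent parts of $U$.*

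Let $J:=\lfloor(m-D)/\kappa\rfloor\ge\beta m/\kappa$. For $f_0,\dots,f_{J-1}\in\mathcal E_m$, consider the linear map

$$
\mathcal P_{s\kappa}^{\,J}\to\mathcal P_t,\qquad(q_j)\mapsto\sum_jf_jq_j\bmod z^t. \tag{10}
$$

Take first $f_j=a^{m-j\kappa}b^{j\kappa}$. By Lemma 1, the sum of the spaces $f_j\mathcal P_{s\kappa}$ is direct and equals $a^{m-(J-1)\kappa}\mathcal P_{sJ\kappa}$. Since $a(0)\ne0$ and $sJ\kappa\le t$, the map (10) is injective for this choice.

Some maximal minor of (10) is thus a nonzero polynomial in the $f_j$. It is homogeneous in each $f_j$, so it stays nonzero when their coefficients of $a^m$ are set to one. We can therefore choose $\nu_0,\dots,\nu_{J-1}$ in our open set so that (10) is injective for $f_j=p_{\nu_j}$.

For this choice, (10) maps $Q_{\nu_0}\times\dots\times Q_{\nu_{J-1}}$ into $U$. Hence $w\ge\dim U\ge J\beta m\ge\beta^2m^2/\kappa$. ∎

For longer horizons, a predictor may ignore any initial block of samples, so a single early cut is not enough. The next proof advances block by block and spends a few new modes on each block. The scheme is analogous to the generator of Nisan and Zuckerman (1996).

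**Theorem 4.** *For every horizon $T$, every locally exact rational predictor of a consensus value satisfies*

$$
w+1>\frac{sm^2}{2T+sm}.
$$

*Proof.* Put $v=w+1$, and write the output as $\Phi=A/B$, where $A,B$ are coprime polynomials in the $T$ samples. Then $A\ne0$. Let $\mathcal Y_j$ be the union of the complex spaces $\ker p_\nu$ over all complex monic $\nu$ of degree $j$. It is parametrized polynomially by $\mathbb C^{j+sj}$, through the coefficients of $\nu$ and the first $sj$ samples.

The identity $A(\pi+\eta)=\xi(\pi)B(\pi+\eta)$ is polynomial in $\nu$, $\pi$ and the first $sm$ samples of $\eta$. It holds on a real open set, hence identically. Taking $\pi=0$ shows that

$$
A=0\quad\text{on }\mathcal Y_m. \tag{11}
$$

Step 1: *Bound the dimension of the partial evaluations of $A$.*

Split the samples into $u=(y(0),\dots,y(t-1))$ and the rest, $u'$. Let $\Psi_t(u)$ be the coefficient vector of the polynomial $A(u,\cdot)$. For $t\ge T$, this is the scalar $A$. Let $Z_t$ be the Zariski closure of $\Psi_t(\mathbb C^t)$, which is irreducible. We show that $\dim Z_t\le v$; this is clear for $t\ge T$.

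For $t<T$, let $\mathbb F\subset\mathbb R(u)$ be the field generated by the $w$ components of $R_t$. Then $\Phi\in\mathbb F(u')$. Write $\Phi=A_1/B_1$ in lowest terms over $\mathbb F$. This pair stays coprime over $\mathbb R(u)$, and so does the pair $A,B$, by Gauss's lemma. Hence $A=cA_1$ with $c\in\mathbb R(u)$. All components of $\Psi_t$ lie in $\mathbb F(c)$, whose transcendence degree is at most $v$.

Step 2: *Advance by one block.*

Call $(j,t)$ *full* if $\Psi_t(\mathcal Y_j)$ is dense in $Z_t$. We show that if $(j,t)$ is full, then so is $(j+v,\,t+sj)$.

Choose a generic point $y^*\in\mathcal Y_j$, lying in $\ker p$ with $p=p_\nu$ and $\deg\nu=j$. Then $p(0)\ne0$. By fullness, the differential of $\Psi_t$ at $y^*$ has rank $\dim Z_t$. Let $U\subset\mathcal P_t$ be its row space, and put

$$
S:=U\oplus z^t\mathcal P_{sj}.
$$

The second summand maps bijectively onto $\mathbb C[z]/(p)$. Thus $\dim(S\cap(p))=\dim U\le v$.

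A nonzero polynomial is divisible by $a-\lambda b$ for only finitely many $\lambda$. Multiplying $p$ by a suitable such factor therefore lowers the dimension of the intersection with $S$, unless that intersection is already zero. After $v$ factors we obtain $\tilde p$ with $S\cap(\tilde p)=0$.

The space $S$ then restricts injectively to $\ker\tilde p$, which contains $y^*$ and lies in $\mathcal Y_{j+v}$. On this linear space, the map

$$
y\mapsto\big(\Psi_t(y),\,y(t),\dots,y(t+sj-1)\big)
$$

has a differential of rank $\dim Z_t+sj$ at $y^*$. Its image is therefore dense in $Z_t\times\mathbb C^{sj}$. Now $\Psi_{t+sj}$ is obtained from $\Psi_t$ by substituting these $sj$ samples. That substitution is a polynomial map from $Z_t\times\mathbb C^{sj}$ with dense image in $Z_{t+sj}$, which proves the claim.

Step 3: *Iterate.*

Every pair $(j,0)$ is full. Starting from $j=m\bmod v$, Step 2 shows that $(m,t^*)$ is full, where

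$$
t^*=s\sum_{k\ge1}(m-kv)_+\ \ge\ s\Big(\frac{m^2}{2v}-\frac m2\Big).
$$

The inequality is the trapezoidal bound for the convex function $x\mapsto(m-xv)_+$. If $t^*\ge T$, then $\Psi_{t^*}=A$, and fullness contradicts $A\ne0$ and (11). Hence $T>t^*$, which gives the stated bound. ∎

The predictor of Theorem 1(b) is summarized below.

**Algorithm 1** *(Low-memory prediction of the consensus vector).*

*Input:* the samples $y(0),\dots,y(T-1)$, one at a time, and integers $r,\kappa$ as in Theorem 1.

1. During the first $T_1$ samples, accumulate (4) and buffer every sample with index at least $T-sn$.
2. Solve (5) with $g_0=1$.
3. Initialize the sums (8) from the buffer. Erase the buffer and (4).
4. Add the contribution of each remaining sample to (8).
5. Invert $b^m$ on $\ker a$ and return $\pi$.

**Corollary 1.** *Let $T\ge T_0=s(n+\lceil m/s\rceil)$. The optimal memories of locally exact rational predictors satisfy*

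$$
(2sn-T)_+\ \le\ w_{\rm vec}(T)\ \le\ (2sn-T)_++2(\sqrt s+1)n+2s, \tag{12}
$$

$$
\frac{sm^2}{32(T-sm)}-1\ \le\ w_\xi(T)\ \le\ \frac{3sm^2}{T-sm}+5n. \tag{13}
$$

*In particular:*

*(a) If $T=O(sn)$, then $w_\xi(T)=\Theta\big(sn^2/(T-sn)\big)$.*

*(b) If $(T-sn)/s\to\infty$ and $T/(sn)\to1$, which forces $s,n\to\infty$, then*

$$
w_\xi(T)=(1+o(1))\frac{sn^2}{T-sn}.
$$

*(c) If $3sn\le T=O(sn)$, then $w_{\rm vec}(T)=\Theta(n+s)$.*

*Proof.* The lower bound in (12) is Theorem 2. For the upper bound, take $r=\lceil\sqrt s\rceil$ and $\kappa=\lceil m/r\rceil$. Then

$$
rN\le(\sqrt s+2)m+s,\qquad T_1-sn\le s\kappa\le\sqrt s\,m+s .
$$

If $T\ge T_1$, apply Theorem 1(b). Otherwise, store all $T$ samples and evaluate at the end the predictor with parameters $(s,\lceil m/s\rceil)$, whose horizon is $T_0$. This uses $T\le(2sn-T)+2(T_1-sn)$ registers, which again gives (12).

For (13), put $K=T-sm\ge2s$. For the upper bound, take $\kappa=\min\{m,\lfloor K/s\rfloor-1\}$ and $r=\lceil m/\kappa\rceil$. Then $r\le s$ and $T_1\le T$, and Theorem 1(a) gives

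$$
w_\xi(T)\le m^2/\kappa+4n. \tag{14}
$$

The bound follows because $\lfloor K/s\rfloor-1\ge K/(3s)$.

For the lower bound, take $\kappa=\lceil K/s\rceil$, so that $m/s\le\kappa\le2K/s$. If $\kappa\le m/4$, Theorem 3 gives $w\ge m^2/(16\kappa)\ge sm^2/(32K)$. Otherwise $sm<8K$, so $2T+sm<26K$, and Theorem 4 applies.

Part (a) follows from (13), since $w_\xi\ge1$ and $T-sn\le K\le2(T-sn)$. In (b), both choices of $\kappa$ are asymptotic to $(T-sn)/s$ and are $o(m)$, so Theorem 3 matches (14). In (c), the upper bound is Theorem 1, and Theorem 4 gives $w=\Omega(n)$. Finally $w\ge s$, because the $s$ output gradients are independent elements of $U_T$. ∎

**Remark 2.** Definition 3 counts the numbers carried from one sampling instant to the next. The coefficients in (4) do not require a stored table. Indeed, $f=(z-1)^jb^k$ satisfies

$$
(z-1)bf'=\big(jb+k(z-1)b'\big)f,
$$

so its coefficients can be regenerated, from the leading one downwards, by a recurrence of order $s$. For $r=1$, the Berlekamp–Massey algorithm (Massey, 1969) recovers $\nu$ from (4) with $O(n)$ working registers.

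**Remark 3.** Algorithm 1 uses the protocol gains and $n$, which MDCP does not require. Every agent already holds the gains in order to run (1). An upper bound can replace $n$, since the proof of Theorem 1 uses only $\deg\nu\le m$. Once $\pi$ is known, the current disagreement is $y(k)-\pi(k)$. Forecasting the entire future disagreement, as MDCP also does, is not considered here.

## 4. Numerical illustration

The figures in this section are evaluations of the formulas above, not simulations. Take $s=4$ and $n=20$, with all modes visible.

| Method | Output | Samples | Stored numbers |
|---|---|---|---|
| MDCP (Hankel entries) | vector | 157 | 153 |
| Theorem 1(b), $r=2$, $\kappa=10$ | vector | 157 | 99 |
| Theorem 1(b), $r=1$, $\kappa=19$ | vector | 233 | 38 |
| Theorem 1(a), $r=2$, $\kappa=10$ | one value | 118 | 78 |
| Theorem 1(a), $r=1$, $\kappa=19$ | one value | 153 | 58 |

Waiting about half as long again as MDCP reduces the memory by a factor of four. At the horizon $T_0=100$, by contrast, Theorem 2 requires at least 60 registers for any smooth predictor of the vector.

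The bounds also separate Problems 1 and 2 at a fixed horizon. Take $s=10$, $n=21$ and $T=254$. Theorem 1(a), with $r=4$ and $\kappa=5$, predicts any one prescribed consensus value with 121 registers. Every locally exact smooth predictor of the whole vector needs at least 166.

## 5. Conclusion

Memory and waiting time are distinct resources in deadbeat consensus prediction. With known protocol parameters, exact arithmetic and almost any initial state, the memory can be reduced from order $sn$ to order $n+s$. Among rational predictors with horizon $O(sn)$, this order is optimal. For horizons between $T_0$ and $2sn$, the consensus vector follows the linear tradeoff (12) and a single consensus value follows the hyperbolic tradeoff (13).

The leading terms are identified only for large $s$; for fixed $s$ and $T=O(n)$, the results determine the order of the memory. For $T\gg sn$, the bound of Theorem 4 decays like $1/T$, and it remains open whether a very long wait permits $o(n)$ registers. Measurement noise and finite precision also remain to be studied.
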